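# Factorisation of Generic Iterated Resultants and Universality of Generic Iterated Discriminants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterated resultants and discriminants computed in Cylindrical Algebraic Decomposition (CAD) tend to factor. For generic input the irreducible factors have been known after two eliminations. This paper considers any number $k$ of eliminations.

First, we factorise every iterated resultant of generic polynomials. The factors are indexed by certain foldings of the tree which describes the computation, and the same trees give their multiplicities and degrees. We prove the non-constant factors irreducible when the input degrees are at least $k-1$. For the pivot resultants which propagate equational constraints, degree at least two suffices at every depth.

We then show that discriminants behave quite differently. Fix any degree $d\ge3$. Every irreducible variety over $\mathbb Q$ is stably birational to a factor of the iterated discriminant of the generic polynomial of degree $d$ in sufficiently many variables. In particular, every number field is needed to split these factors, and some of them have no real root for almost all real inputs.

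## 1. Introduction

In this paper we take up a problem raised by Davenport, England, McCallum and Uncu [5]. They separate an iterated resultant into a *genuine* part, which comes from common zeros of the input, and a *spurious* part, and they exploit this in CAD with equational constraints. They close by asking for a complete account of iterated resultants and discriminants, and by asking about factors with no real components. We address both questions for generic input.

### 1.1 Iterated elimination in CAD

CAD projection removes one variable at a time, taking resultants and discriminants of the polynomials from the previous step. Collins [4] noticed that the results factor when their arguments have ancestors in common. McCallum [13] proved the existence of several such factors, following a letter of van der Waerden. Busé and Mourrain [2] gave the irreducible factorisations of twice-iterated resultants and discriminants of generic polynomials, completing work that goes back to Henrici. Lazard and McCallum [11] treated the discriminant of a discriminant under weaker assumptions.

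All of this concerns two eliminations. At arbitrary depth, Han [7] showed that the multivariate discriminant of a generic form of even degree divides its iterated discriminant. We know of no earlier description of the remaining factors. Recent progress on equational constraints [6] is aimed instead at the validity of smaller projection sets.

### 1.2 Plan and contributions

Section 2 encodes an iterated resultant as a labelled tree. In Section 3 we decide from the tree whether the generic resultant vanishes, and we factorise it when it does not (Theorem 3.1). The formula holds in all degrees. Its non-constant factors are irreducible when the degrees are at least $k-1$.

Section 4 concerns the pivot resultants used for equational constraints in [5, 14]. For these we prove irreducibility whenever the degrees are at least two (Theorem 4.1). When the degrees are at least $k$, the numbers of irreducible factors for $k=1,\dots,5$ are $1,2,9,134,20499$.

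In Section 5 we prove that the factors of generic iterated discriminants in any fixed degree $d\ge3$ realise all irreducible varieties over $\mathbb Q$, up to stable birational equivalence (Theorem 5.1). This is a "Murphy's law" in the spirit of Vakil [16], and like his it rests on Mnëv's theorem [15]. Any complete list of these factors must therefore include every such variety, already for a single cubic.

## 2. Iterated Resultants and Trees

### 2.1 Notation

Let $f_1,\dots,f_m$ have total degrees $d_1,\dots,d_m\ge1$ in $x_0,\dots,x_k$, and let $\mathcal A$ be the affine space of their coefficients. We eliminate $x_k,\dots,x_1$ in that order. Any further free variables may be absorbed into the coefficients. Resultants are Sylvester resultants, with no cancellation of common factors.

The input is *generic* if its coefficients are complex numbers algebraically independent over $\mathbb Q$. We assume this unless we say otherwise, and write $K$ for the field that they generate. Generic inputs are dense in $\mathcal A$, and any two are conjugate under an automorphism of $\mathbb C$. We may also regard the coefficients as indeterminates and specialise them.

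### 2.2 Trees and foldings

**Definition 2.1.** A *tree* is a finite rooted tree with its root at level $0$ and all its leaves at level $k$, each leaf carrying a non-empty set of labels from $\{1,\dots,m\}$. A *forest* is a disjoint union of trees. An *incidence* is a pair $(\lambda,i)$ where $i$ is a label of the leaf $\lambda$. The *excess* and the *weight* of a forest $F$ are
$$\delta(F)=\#\{\text{incidences}\}-\#\{\text{vertices}\},\qquad w(F)=\prod_{(\lambda,i)}d_i .$$
We call $F$ *balanced* if $\delta(F)=0$.

We use the same notation for the subtree $F_t$ formed by a vertex $t$ and its descendants. The excess is, up to sign, a predimension of the kind used in the model theory of generic polynomials [9].

Give each vertex $t$ an unknown $\xi_t$. Reading these from the root down to a leaf $\lambda$ gives a point $P_\lambda\in\mathbb C^{k+1}$. The *system* of $F$ is
$$S(F):\qquad f_i(P_\lambda)=0\quad\text{for every incidence }(\lambda,i).$$

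**Definition 2.2.** A *folding* of $F$ is an equivalence relation on its vertices such that equivalent vertices have the same level and, unless they are roots, have equivalent parents. We also use the word for the quotient forest, in which each leaf receives all the labels of its class.

The *pattern* of a solution of $S(F)$ is the folding which identifies two vertices when the sequences of values leading to them agree. A solution is *proper* if its pattern is trivial. The solutions of $S(F)$ with pattern $T$ correspond exactly to the proper solutions of $S(T)$.

**Definition 2.3.** An *elimination tree* $B$ is a tree in which the root has one child, the vertices at levels $1,\dots,k-1$ have two children, and each leaf has two labels.

For a leaf $b$ with labels $i,i'$ put $R_b=\operatorname{res}_{x_k}(f_i,f_{i'})$. For a vertex $b$ at level $j$ with children $b',b''$ put $R_b=\operatorname{res}_{x_j}(R_{b'},R_{b''})$. The polynomial at the vertex of level $1$ is the *iterated resultant* $R_B\in K[x_0]$, defined up to sign.

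Note that $\delta(B)=0$, and that $\delta(B_b)=1$ for every vertex $b$ other than the root.

### 2.3 Example

The tree of $\operatorname{res}_{x_1}(\operatorname{res}_{x_2}(f_1,f_2),\operatorname{res}_{x_2}(f_1,f_3))$ has leaves labelled $12$ and $13$. It has two foldings, both balanced. Merging the leaves gives the genuine factor of [5], and keeping them apart gives the spurious one.

If both leaves were labelled $12$, merging them would give excess $-1$. In that case the iterated resultant is zero.

## 3. Factorisation of Iterated Resultants

### 3.1 The factorisation theorem

**Theorem 3.1.** *Let $B$ be an elimination tree, and let the input be generic.*

*(a) $R_B\neq0$ if and only if no folding of $B$ has negative excess.*

*Suppose that $R_B\ne0$. For a balanced folding $T$ of $B$, let $\Phi_T\in K[x_0]$ be the monic square-free polynomial whose zeros are the values at the root of the proper solutions of $S(T)$.*

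*(b) For some $c\in K^*$ we have*
$$R_B=c\prod_T\Phi_T^{\,n(B,T)\,|\operatorname{Aut}T|}.\tag{3.1}$$
*Here $T$ runs over the isomorphism classes of balanced foldings, and $n(B,T)$ counts the foldings of $B$ with quotient isomorphic to $T$. The $\Phi_T$ are pairwise coprime. Their degrees are $p(T)/|\operatorname{Aut}T|$, where $p$ is determined by*
$$\sum_{T'}p(T')=w(T),\tag{3.2}$$
*the sum being over all balanced foldings $T'$ of $T$, including the trivial one.*

*(c) If all $d_i\ge k-1$, then each $\Phi_T$ is either $1$ or irreducible, even over $\overline{\mathbb Q}K$. If all $d_i\ge k$, then each $\Phi_T$ is non-constant, and has a real zero for all real inputs in some non-empty open set.*

When $B$ uses exactly $k+1$ labels, folding it down to a single path is balanced. The corresponding factor is the genuine one, the multivariate resultant.

**Remark 3.2.** The coefficients of $\Phi_T$ are integral over $\mathbb Q[\mathcal A][1/c]$, and so belong to that ring. Hence (3.1) specialises to every input, generic or not, at which $c\ne0$.

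### 3.2 Proper solutions are non-singular

The following lemma is what allows us to work in all degrees. It holds even when there are far more points than $f_i$ has coefficients.

**Lemma 3.3.** *Let $F$ be any forest. At a proper solution of $S(F)$, the rows of the Jacobian matrix are linearly independent. In particular, if there is a proper solution then $\delta(F)\le0$, and the proper solutions form a manifold of dimension $-\delta(F)$.*

*Proof.* A relation among the rows is a family $(c_{\lambda,i})$ such that, for each vertex $t$ at each level $j$,
$$\sum_{(\lambda,i):\ \lambda\in F_t}c_{\lambda,i}\,\partial_jf_i(P_\lambda)=0 .\tag{3.3}$$
Differentiation with respect to a coefficient of $f_i$ extends from $K$ to a derivation of $\mathbb C$. Apply it to all the equations, and add the results with weights $c$. By (3.3) the derivatives of the $\xi_t$ cancel. Doing this for every coefficient gives
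$$\sum_\lambda c_{\lambda,i}\,g(P_\lambda)=0\qquad\text{for all $i$ and all $g$ with }\deg g\le d_i.\tag{3.4}$$

Suppose that $c$ is a non-zero relation of minimal support. Taking $g=1$ shows that it involves at least two leaves. Let $j$ be the first level at which these leaves do not all have the same ancestor, and let $a$ be the value at one of their ancestors at that level. Put
$$c'_{\lambda,i}=(x_j(P_\lambda)-a)\,c_{\lambda,i}.$$

We claim that $c'$ is a relation. At a vertex of level at least $j$, the sum (3.3) has just been multiplied by a constant. At the common ancestor at a level $l<j$, apply (3.4) with $g=(x_j-a)\partial_lf_i$. At every other vertex all the terms are zero.

The support of $c'$ is smaller than that of $c$, and it is non-empty because the solution is proper. This is a contradiction. ∎

### 3.3 When is an iterated resultant zero?

A *solution at infinity* of $S(F)$ is a non-zero solution of the system formed with the leading forms of the $f_i$.

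**Lemma 3.4.** *If $b$ has level $j\geq1$ and $R_b\ne0$, then $R_b$ has total degree $w(B_b)$ and contains the monomial $x_{j-1}^{w(B_b)}$. If $R_B\neq0$, then no folding of $B$ has a solution at infinity.*

*Proof.* Homogenise with a variable $x_{-1}$. By induction from the leaves, $R_b$ comes from a form of degree $w(B_b)$ in $x_{-1},\dots,x_{j-1}$. An invertible rational linear substitution in these variables preserves genericity and commutes with the eliminations. So a form of this kind which vanishes at one non-zero rational point vanishes at all of them. This gives the first claim.

At a solution at infinity of $S(B)$, the leading form of every $R_b$ vanishes. By the first claim the value at the root is zero, and then so are the values at levels $1,2,\dots,k$ in turn. So there is no such solution. One for a folding would pull back to one for $B$. ∎

Thus all leading coefficients are non-zero constants. Consequently, provided the resultants strictly below $b$ are non-zero, a point of $\mathbb C^j$ is a zero of $R_b$ exactly when it extends to a solution of the equations of $B_b$.

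*Proof of Theorem 3.1(a).* A folding of negative excess has fewer equations than unknowns, and so has a solution at infinity. This forces $R_B=0$.

Conversely, suppose that $R_B=0$. Choose $b$ of greatest level $j$ with $R_b=0$. Let $B'$ be $B_b$ together with the $j$ vertices above it, so that $\delta(B')=1-j$. The solutions of $S(B')$ project onto $\mathbb C^j$. Hence those with some pattern $T'$ form a set of dimension at least $j$. By Lemma 3.3, $\delta(T')\le-j<\delta(B')$. Making the same identifications in $B$ gives a folding of negative excess. ∎

### 3.4 Multiplicities and degrees

For the rest of this section we assume that $R_B\neq0$. By part (a) and Lemma 3.3, the pattern of every solution of $S(B)$ is balanced.

**Lemma 3.5.** *For every balanced folding $T$ of $B$, the system $S(T)$ has exactly $w(T)$ solutions, all of them simple.*

*Proof.* First take $T=B$. Replace each $f_i$ by a product of $d_i$ generic linear polynomials. Choosing one factor at each incidence gives $w(B)$ elimination trees $B'$, labelled by linear polynomials. A folding of $B'$ has at least the excess of the same folding of $B$. By part (a) and Lemma 3.4, the square linear system $S(B')$ is therefore non-singular.

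At its solution, no incidence $(\lambda,i)$ of $B$ has $P_\lambda$ on two factors of $f_i$. Otherwise we could give that leaf of the pattern both factors as labels. The resulting tree would have a proper solution, and would have more incidences than the corresponding folding of $B$. Its excess would be positive, contrary to Lemma 3.3.

So we have found $w(B)$ distinct simple solutions of $S(B)$. They persist when the input is perturbed to a generic one, and by Bézout's theorem there are no others.

For general $T$, a kernel vector of the Jacobian of $S(T)$ would pull back to one for $S(B)$. So all solutions are simple, and the count follows from Lemma 3.4 and Bézout's theorem. ∎

A *part* of a tree or subtree is a set of its vertices, closed under taking parents within it, together with some of the incidences at those vertices. Its excess is defined as before.

**Lemma 3.6.** *Let $T$ be a folding of $B$, and $t$ a vertex of $T$. Every non-empty part $Z\ne T_t$ of $T_t$ has $\delta(Z)<\delta(T_t)$. If $t$ is not the root then $\delta(T_t)\ge1$, so that the same holds for the empty part.*

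*Proof.* We use induction from the leaves. A non-empty part $Z$ contains $t$. If $t$ is a leaf, then $\delta(T_t)-\delta(Z)$ counts the missing incidences. Otherwise it is the sum of $\delta(T_{t'})-\delta(Z\cap T_{t'})$ over the children $t'$ of $t$. In both cases it is positive.

If $t$ is not the root, choose a vertex $b$ of $B$ which maps to $t$, and let $Z$ be the image of $B_b$. Making only the identifications within $B_b$ gives a folding of $B$ with excess $\delta(Z)-1$. Hence $\delta(T_t)\ge\delta(Z)\ge1$. ∎

*Proof of Theorem 3.1(b).* Take two solutions of $S(B)$ with the same value at the root, and with patterns $T$ and $T'$. Together they solve the system of two copies of $B$, with a pattern $F=T\cup T'$. The part $T\cap T'$ contains the root, and Lemma 3.3 gives
$$\delta(T\cap T')=\delta(T)+\delta(T')-\delta(F)\ge0 .$$
By Lemma 3.6, $T=T\cap T'=T'$ inside $F$.

So two proper solutions of balanced foldings have the same value at the root exactly when they differ by an isomorphism of trees. It follows that the $\Phi_T$ are coprime. It also follows that $\deg\Phi_T=p(T)/|\operatorname{Aut}T|$, where $p(T)$ is the number of proper solutions of $S(T)$. Sorting all its solutions by pattern gives (3.2). The zeros of $\Phi_T$ are permuted by $\operatorname{Aut}(\mathbb C/K)$, so $\Phi_T\in K[x_0]$.

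Each zero of $\Phi_T$ comes from $n(B,T)|\operatorname{Aut}T|$ solutions of $S(B)$. It therefore remains to prove that
$$R_B=c\prod_{\xi\text{ solves }S(B)}(x_0-\xi_{\rm root}).\tag{3.5}$$
If all the labels of $B$ are distinct, then $B$ has no non-trivial automorphism or balanced folding. The $w(B)$ solutions then give $w(B)=\deg R_B$ distinct zeros, which proves (3.5).

In general, relabel $B$ with distinct labels, and let a generic input for the new tree tend to our input with its repetitions. By Lemmas 3.4 and 3.5 the leading coefficient has a non-zero limit and the limiting solutions are simple. So (3.5) passes to the limit. ∎

### 3.5 Irreducibility

A balanced folding may have exponentially many leaves. However, it has few branches along any one path.

*Proof of Theorem 3.1(c).* Fix a leaf $\lambda$ of a balanced folding $T$. Let $t$ run over the siblings of the vertices on the path to $\lambda$. Then
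$$0=\delta(T)=\#\{\text{labels of }\lambda\}-(k+1)+\sum_t\delta(T_t).$$
The leaf has at least two labels, so by Lemma 3.6 there are at most $k-1$ such $t$.

Take any values $\xi$ which differ at siblings. The polynomial $\prod_t(x_{\operatorname{level}(t)}-\xi_t)$ is non-zero at $P_\lambda$ and vanishes at the other leaves. So the points $P_\lambda$ impose independent conditions on polynomials of degree at most $k-1$.

Suppose that all $d_i\ge k-1$. The pairs consisting of an arbitrary input and a proper solution of $S(T)$ then form a vector bundle $X_T$ over an open subset of affine space. This is geometrically irreducible, of dimension $\dim\mathcal A$. Its generic fibre over $\mathcal A$ is thus empty or irreducible over $\overline{\mathbb Q}K$, which proves the first claim.

Suppose that all $d_i\ge k$. We can then choose generic leading forms and solve $S(T)$ by adjusting the lower terms. The fibre of $X_T\to\mathcal A$ over such an input is finite by Lemma 3.4, so the map is dominant and $\Phi_T\ne1$. Real points are Zariski dense in $X_T$, so the map is a local diffeomorphism at one of them. This gives the open set of real inputs. ∎

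## 4. Equational Constraints

### 4.1 The pivot resultants

With equational constraints $f_1=f_2=\dots=0$, the first pivot is $A_1=f_1$. The pivot $A_{j+1}$ is obtained from $f_{j+1}$ by taking resultants with $A_1,\dots,A_j$ in turn [5, 14].

The corresponding trees are built as follows, with levels renumbered as needed. Let $C_1$ be a single *marked* leaf with label $1$. To obtain $B_k$ from $C_k$, add the label $k+1$ to the marked leaf and place a new root on top. To obtain $C_{k+1}$, attach a second copy of $C_k$ to the root of $B_k$; the marked leaf is the one in this second copy. Then $A_{k+1}=\pm R_{B_k}$.

**Theorem 4.1.** *Let the input be generic, with all $d_i\ge2$. For every $k$, the pivot $A_{k+1}$ is non-zero and square-free, and its irreducible factors over $K$ or $\overline{\mathbb Q}K$ are precisely the non-constant $\Phi_T$.*

*If all $d_i\ge k$, the number of these factors is $E_k'(0)$, where*
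$$E_1(t)=\exp(e^t-1),\qquad E_{k+1}(t)=\exp\big(E_k'(t)-E_k'(0)\big).$$

We begin with the combinatorics.

**Lemma 4.2.** *Every folding of $r$ copies of $C_k$ has non-negative excess. In a balanced folding, two copies with the same marked leaf are identified entirely. The balanced foldings of $r\geq1$ copies of $C_{k+1}$ which identify all the roots correspond bijectively to the balanced foldings of $r+1$ copies of $C_k$.*

*Proof.* The first two claims are clear for $C_1$. For $C_{k+1}$ we may assume that all the roots are identified, since excess is additive.

Delete the root and the label $k+1$ from the folding $F$. This leaves a folding $F'$ of $2r$ copies of $C_k$. If $q\geq1$ leaves of $F$ carried that label, then $\delta(F)=\delta(F')+q-1\ge0$. Equality means that $F'$ is balanced and $q=1$. By induction, the $r$ copies of $C_k$ which carried the label are then identified entirely. All three claims follow. ∎

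Hence $A_{k+1}\neq0$. Any two quotient maps from $B_k$ onto a balanced $T$ agree on the leaf labelled $k+1$, and so they coincide. Thus every exponent in (3.1) is $1$.

Also, $E_k$ is the exponential generating function of the balanced foldings of $r$ copies of $C_k$. With Theorem 3.1(c) this gives the count, whose first values are $1,2,9,134,20499$. Only irreducibility in low degree remains to be proved.

### 4.2 Worked example

Take $k=3$, with degrees $a,b,c,e$ for $f_1,\dots,f_4$. Write a pair of brackets for each vertex at level $2$, and list its leaves inside. Then $B_3=[12,13][12,14]$. Its balanced foldings, with the degrees given by (3.2), are as follows.

| Folding $T$ | $\deg\Phi_T/(abce)$ | Degree for cubics |
|---|---|---|
| $[1234]$ | $1$ | 81 |
| $[123,14]$, $[124,13]$, $[12,134]$ | $a-1$ | 162 each |
| $[12,13,14]$ | $(a-1)(a-2)$ | 162 |
| $[123][124]$ | $ab-1$ | 648 |
| $[123][12,14]$, $[12,13][124]$ | $(a-1)(ab-1)$ | 1296 each |
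| $[12,13][12,14]$ | $(a-1)^2(ab-1)$ | 2592 |

For generic cubics the degrees sum to $6561=3^8$. The proposal of [5] is to use the multivariate resultant of $f_1,f_2,f_3$ as the last pivot. This retains the four factors which have a leaf containing $123$, of total degree $2187$. Three of these are still spurious.

### 4.3 Irreducibility in low degree

We use monodromy, obtaining transpositions from simple tangencies in the manner of Harris [8]. All degrees are at least two.

Consider $f_1,\dots,f_k$ in the variables $x_1,\dots,x_k$ alone. By a *zero* we mean a solution of the triangular system $A_1=\dots=A_k=0$. Let $U_k$ be the Zariski open set of inputs for which each $A_j$ has its full degree in its main variable and all the zeros are simple.

For generic input, each zero is the point at the marked leaf of a solution of $S(C_k)$. That solution is unique, by Lemmas 3.3 and 4.2. So every tuple of zeros has a pattern. Analytic continuation between generic inputs preserves patterns, because it induces an isomorphism of fields.

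A *degeneration* is a holomorphic disc of inputs $f^t$, with constant generic leading forms and with $f^t\in U_k$ for $t\neq0$, joined to a base point by a path in $U_k$. Going once around $t=0$ permutes the zeros. The degeneration *spares* a zero if that zero tends to a simple zero at $t=0$. A spared zero is fixed by the permutation.

**Proposition 4.3.** *Generic inputs lie in $U_k$. At a generic base point, suppose that the tuples of zeros $(\mathbf P,Q)$ and $(\mathbf P,Q')$ have the same pattern. Then $Q$ is carried to $Q'$ by a product of degenerations, each of which spares all the entries of $\mathbf P$.*

*Proof.* For $k=1$, let two roots collide. We now assume the statement for $k$ and prove it for $k+1$.

*Two consequences of the hypothesis.* By moving one entry at a time, we see that products of degenerations act transitively on the tuples of each pattern. So the pairs of zeros with a given pattern lie in a single connected covering $V$ of $U_k$.

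Let $\mathcal L$ be the space of leading forms. Consider a function in $\overline{\mathbb Q}(V)$ which is algebraic over $\overline{\mathbb Q}(\mathcal L)$. It is unchanged by every degeneration, since the leading forms there are constant and generic. By transitivity it descends to $U_k$, and so it lies in $\overline{\mathbb Q}(\mathcal L)$. Hence the smooth map $V\to\mathcal L$ has geometrically irreducible generic fibre, and $V\times_{\mathcal L}V$ is irreducible.

*Adding a variable.* Let $f=(f_1,\dots,f_k)$ now involve $x_0$ also, and put $h=f_{k+1}$. Write $f|_a$ for the restriction to $x_0=a$. Let $\Gamma\subset\mathbb C^{k+1}$ be the curve $A_1=\dots=A_k=0$, with fibres $\Gamma_a$. The product formula for resultants gives
$$A_{k+1}(a)=\text{const}\cdot\prod_{P\in\Gamma_a}h(P),\tag{4.1}$$
where points are counted with multiplicity. The zeros of the enlarged system form *blocks* $\Gamma_a$, one for each root $a$ of $A_{k+1}$. Such a zero is simple exactly when it is simple in its fibre and $a$ is a simple root.

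We need the following observation.

$(*)$ Suppose that $f$ has generic leading forms, and that $f|_a\in U_k$ for all but finitely many $a$. Let $P\in\Gamma$ be simple in its fibre, and let $\nu\in\{0,1,2\}$. Choose $h$ generically among the polynomials which vanish to order at least $\nu$ along $\Gamma$ at $P$. Then $A_{k+1}$ has order $\nu$ at $x_0(P)$, and all its other roots $a$ are simple and satisfy $f|_a\in U_k$.

Indeed, this linear system contains $(x_0-x_0(P))^\nu$, and it contains all products of two affine functions which vanish at $P$. So $h$ has order exactly $\nu$ at $P$, and it avoids any given finite set of other points. By Bertini's theorem it meets $\Gamma$ transversally away from $P$. Two points in one fibre, other than the fibre of $P$, impose two independent conditions, and such pairs form at most a curve. So $h$ never vanishes at two points of one fibre. Now $(*)$ follows from (4.1). The leading form of $h$ is generic, because $d_{k+1}\ge2$.

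Taking $\nu=0$ shows that a generic $(f,h)$ lies in $U_{k+1}$. Each of its blocks contains exactly one point $P_a$ at which $h$ vanishes. As $h$ is generic, $a$ is transcendental over the coefficients of $f$, and so $f|_a$ is generic. The pattern of a tuple records which entries share a block. For each such block it also records the pattern formed by $P_a$ and those entries. There are two cases.

*Case 1: $Q$ and $Q'$ lie in the same block $\Gamma_a$.* Apply the hypothesis to $f|_a$, and to the tuple formed by $P_a$ and the entries of $\mathbf P$ in this block. It is enough to lift each degeneration $\varphi^t$ of $f|_a$ which spares $P_a$. The lift must act on $\Gamma_a$ as $\varphi^t$ does, spare the same zeros there, and spare all the other blocks.

Let $P^t$ be the zero which continues $P_a$; it is holomorphic at $t=0$. Put $\tilde f^t=\varphi^t+x_0g$, with the $g_i$ chosen generically of degrees $d_i-1$. Then $\tilde f^0|_1$ is a general input with the leading forms of $\varphi^t$, and so it lies in $U_k$. Choose $\tilde h$ by $(*)$, with $\nu=1$ at the point $(0,P^0)$. The family
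$$\big(\tilde f^t,\ \tilde h-\tilde h(0,P^t)\big)$$
then has the required behaviour, with its distinguished block over $x_0=0$.

It remains to choose the path. Order the block $\Gamma_a$ with $P_a$ first. Let $\tilde U$ be the connected covering of $U_k$ obtained by continuing this ordering. Consider all data consisting of an input $(f,h)\in U_{k+1}$, a number $a$, and a point of $\tilde U$ over $f|_a$ at whose first zero $h$ vanishes. These form a Zariski open subset of an affine bundle over $\tilde U\times\mathbb C$, which is connected. So we can join the base point to our family, arriving with the ordering given by the original path.

*Case 2: $Q\in\Gamma_a$ and $Q'\in\Gamma_{a'}$, with $a\neq a'$.* Neither block contains an entry of $\mathbf P$. The pairs $(P_a,Q)$ and $(P_{a'},Q')$ lie in the same covering $V$.

Let $W$ consist of all $(f,h,a,a',v,v')$ such that $(f,h)\in U_{k+1}$, $a\neq a'$, the pairs $v,v'\in V$ lie over $f|_a,f|_{a'}$, and $h$ vanishes at their first entries. The restrictions $f|_a,f|_{a'}$ can be any two inputs with equal leading forms, and two points impose independent conditions on $h$. So $W$ is Zariski open in an affine bundle over $(V\times_{\mathcal L}V)\times\{a\ne a'\}$. It is therefore connected.

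Apply $(*)$ with $\nu=2$ at $P_a$, obtaining $\tilde h$. The family $(f,\tilde h-t)$ has two blocks near $\Gamma_a$. It exchanges them, taking the continuation of $(P_a,Q)$ in one to its continuation in the other, and it spares all the other blocks. These two continuations give a point of $W$. Join it within $W$ to the point given by $(P_a,Q)$ and $(P_{a'},Q')$. The resulting degeneration carries $Q$ to $Q'$. ∎

*Proof of Theorem 4.1.* If $a$ and $a'$ are zeros of the same $\Phi_T$, then $P_a$ and $P_{a'}$ have the same pattern. By Proposition 4.3, monodromy carries $a$ to $a'$. So $\Phi_T$ is irreducible. The other claims were proved in Section 4.1. ∎

### 4.4 Can factorisation control the degree?

**Corollary 4.4.** *For generic input with all $d_i\ge2$, and for $k\ge2$, the pivot $A_{k+1}$ has a spurious irreducible factor of degree at least $d_1^{\,2^{k-1}}$.*

*Proof.* Let $\mu_k$ count the zeros of $A_1,\dots,A_k$ with trivial pattern, so that $\mu_1=d_1$. Each factor of (4.1) is $O(|a|^{d_{k+1}})$, and by Lemma 3.4 each has exactly this growth. The factors with trivial pattern multiply to a constant multiple of $\Phi_{B_k}$. So $\deg\Phi_{B_k}=d_{k+1}\mu_k$.

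A zero $Q\in\Gamma_a$ of the enlarged system has trivial pattern exactly when $P_a$ and $Q$ each have trivial pattern in the fibre and differ in $x_1$. By transitivity, the $\mu_k$ candidates for $Q$ are spread evenly over at least two values of $x_1$. Hence $\mu_{k+1}\ge d_{k+1}\mu_k^2/2\ge\mu_k^2$. ∎

## 5. Iterated Discriminants

### 5.1 The universality theorem

Let $f$ be generic of degree $d$ in $x_0,\dots,x_n$. Put $D_n=f$, and let $D_{j-1}$ be the square-free part of $\operatorname{disc}_{x_j}D_j$. We take this to be $1$ if $D_j$ is constant.

The substitution argument of Lemma 3.4 shows that the leading coefficient of $D_j$ in $x_j$ is a non-zero constant. So the irreducible factors of the $D_j$ are exactly the projection factors of $f$ under Brown's operator [1]. They also occur under McCallum's operator [12].

**Theorem 5.1.** *Let $E$ be a finitely generated field of characteristic zero. There is an $n_0$ such that, for all $n\ge n_0$ and all $d\ge3$, the generic iterated discriminant $D_0\in K[x_0]$ has an irreducible factor $\Phi$ for which $K[x_0]/(\Phi)$ is a purely transcendental extension of $E$.*

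In other words, the hypersurface $\Phi=0$ in the space of the coefficients and $x_0$ is stably birational to a prescribed variety over $\mathbb Q$.

The bound on $d$ is sharp. For $d=2$ every $D_j$ is a generic quadric. The equation $D_0=0$ can then be solved for the constant term of $f$, so it defines a rational variety.

**Corollary 5.2.** *Let $E$ and $\Phi$ be as in Theorem 5.1.*

*(a) If $E$ is a number field, then $\Phi$ splits over $\overline{\mathbb Q}K$ into $[E:\mathbb Q]$ irreducible factors. The group $\operatorname{Gal}(\overline{\mathbb Q}/\mathbb Q)$ permutes these as it permutes the embeddings of $E$.*

*(b) If $E$ admits no ordering, for example if $E=\mathbb Q(i)$, then $\Phi$ has no real zero for any real input outside a fixed hypersurface.*

*Proof.* For (a), tensor $K[x_0]/(\Phi)$ with $\overline{\mathbb Q}$ over $\mathbb Q$.

For (b), take $\Phi$ monic, and exclude the inputs at which its denominators or its discriminant vanish. A real zero at any other input would persist at a nearby generic real input. It would then embed $E$ in $\mathbb R$. ∎

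So the factors without real components asked about in [5] occur even for generic input. By Theorem 3.1(c), iterated resultants never have such factors when the degrees are at least $k$.

The idea of the proof is to make a fibre of $f=0$ acquire several nodes. Each node gives a smooth branch of a later discriminant. We prescribe the linear dependencies among the tangent planes of these branches, and show that further projection detects them.

### 5.2 Configurations of points

Let $\mathcal C$ be a set of three-element subsets of $\{1,\dots,r\}$. Let $\Lambda\subset(\mathbb C^3)^r$ consist of the tuples of pairwise independent vectors $\ell_1,\dots,\ell_r$ whose dependent triples are exactly those in $\mathcal C$.

We use Mnëv's theorem [15] in the form given by Lafforgue [10, Théorème I.14]; see also [3].

> *For every affine scheme $Y$ of finite type over $\mathbb Z$ there is a configuration of points in the projective plane, containing four in general position, whose realisation space modulo $\mathrm{PGL}_3$ is isomorphic to an open subscheme of some $Y\times\mathbb A^N$ which surjects onto $Y$.*

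**Lemma 5.3.** *There are $r\ge4$ and $\mathcal C$ such that $\Lambda$ is irreducible over $\mathbb Q$, its function field is purely transcendental over $E$, and no non-trivial permutation of $\{1,\dots,r\}$ preserves $\mathcal C$.*

*Proof.* Apply the quoted theorem to a model of $E$, and discard any repeated points. This gives $\rho\ge4$ points with the first two properties.

Add general points $q_1,\dots,q_N$, where $N=(\rho+1)\rho$. Then add one general point on each line $q_jq_{j+1}$. Also add one on the line joining the old point $i$ to $q_j$, whenever $j\le(i+1)\rho$. Each addition replaces the realisation space by an open subset, with non-empty fibres, of a locally trivial bundle of planes or lines. So the first two properties persist.

Now count the lines through each point which contain at least three points. The count is $1$ for the points added on lines. It lies in $[2,\rho+2]$ for each $q_j$, and in $[(i+1)\rho,(i+2)\rho)$ for the old point $i$. A symmetry therefore fixes the old points and preserves the path $q_1,\dots,q_N$. It cannot reverse this path, since the old point $1$ is joined to $q_1$ but not to $q_N$. So it fixes every point. ∎

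### 5.3 Fibres with prescribed nodes

Fix $\mathcal C$ as in Lemma 5.3, and put $s=4r-\dim\Lambda$, so that $s\ge r\ge4$. Let $M\ge4r^2+2s$ and $n=s+M-1$. Split the variables as $(p,v)$, where $p=(x_0,\dots,x_{s-1})$ and $v\in\mathbb C^M$. Write $u=(u_1,u_2,u_3)$ for the last three coordinates of $p$.

Let $\mathcal A$ be the space of all polynomials of degree at most $d$. Let $X$ be the variety of tuples $(f,p,v_1,\dots,v_r)$, with $f\in\mathcal A$ and the $v_i$ affinely independent, such that
$$f(p,v_i)=0,\qquad\partial_vf(p,v_i)=0\quad(1\le i\le r),\qquad\big(\partial_uf(p,v_i)\big)_{i=1}^r\in\Lambda.\tag{5.1}$$

Cubics take arbitrary values and gradients at affinely independent points. To see this, choose affine functions $L_i$ equal to $1$ at the $i$th point and $0$ at the others, and multiply the $L_i^2$ by affine functions.

It follows that $X$ is a Zariski locally trivial affine bundle over an open subset of $\mathbb C^s\times\mathbb C^{rM}\times\Lambda$. So it is irreducible over $\mathbb Q$, its function field is purely transcendental over $E$, and
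$$\dim X=\dim\mathcal A+s+rM+\dim\Lambda-r(M+4)=\dim\mathcal A .$$

Fix a complex point $z=(f,p,v_1,\dots,v_r)$ of $X$ which is generic over $\mathbb Q$. Write $p_0$ for the first coordinate of $p$.

**Lemma 5.4.** *The hypersurface $f(p,\cdot)=0$ is singular only at $v_1,\dots,v_r$, and its Hessian is non-singular at each of them.*

*Proof.* Any polynomial $g(v)$ of degree at most $d$ which is singular at the $v_i$ occurs as such a fibre. We need only add $\sum_iL_i(v)\langle\ell_i,u-u(p)\rangle$ to it. So $f(p,\cdot)$ is a general member of the linear system of these $g$.

Let $\Pi$ be the affine span of the $v_i$, cut out by affine functions $\omega_1,\dots,\omega_{M-r+1}$. At a point off $\Pi$, the affine multiples of the $\omega_j^2$ show that a singularity imposes $M+1$ conditions. At a point of $\Pi$ other than the $v_i$, some product $L_iL_{i'}$ with $i\neq i'$ is non-zero. The members $\omega_jL_iL_{i'}$ then show that a singularity imposes at least $M-r+1>\dim\Pi$ conditions. So a general member has no further singularity.

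Finally, the member
$$\sum_j\omega_j^2+L_1\sum_{2\le i<i'}L_iL_{i'}$$
has a non-singular Hessian at $v_1$. The other $v_i$ are treated in the same way. ∎

**Lemma 5.5.** *The polynomial $f$ is generic, and the fibre of $X$ over it is finite. Moreover $\mathbb Q(z)=K(p_0)$.*

*Proof.* Let $Y$ be the set of pairs of points of $X$ which have the same polynomial but have base points $p\ne p'$. We claim that for fixed $p\neq p'$ these pairs form a set of dimension at most $\dim\mathcal A-2s$.

Suppose first that the $2r$ points $v_i,v_i'$ are affinely independent. The two sets of conditions (5.1) are then independent, and the dimension is $\dim\mathcal A-2s$.

The affinely dependent choices have codimension $e=M-2r+2$ in $\mathbb C^{2rM}$. For each such choice there are $e$ independent affine functions of $v$ which vanish at all the $v_i,v_i'$. For each of the $2r$ points $(p,v_i),(p',v_i')$ there is also a quadric which is non-zero there and vanishes at the others. It is an affine function separating $p$ from $p'$, multiplied by an $L_i$ or an $L_i'$.

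The products of these affine functions and quadrics are cubics. They show that the conditions $\partial_vf=0$ have rank at least $2re$. So the dimension in this case is at most
$$\dim\mathcal A+2rM-(2r+1)e\le\dim\mathcal A-M+4r^2\le\dim\mathcal A-2s .$$
This proves the claim. Hence $\dim Y\le\dim X$, and the part of $Y$ with $p_0=p_0'$ has dimension less than $\dim X$.

By Lemmas 5.3 and 5.4, $z$ is the only point of $X$ with its values of $f$ and $p$. If the fibre over $f$ were infinite, we would therefore have $\dim Y>\dim X$. So the fibre is finite. Since $\dim X=\dim\mathcal A$, it follows that $f$ is generic.

The generic point $z$ belongs to no pair of $Y$ with $p_0=p_0'$. So it is the only point of $X$ with its values of $f$ and $p_0$. It is thus fixed by $\operatorname{Aut}(\mathbb C/K(p_0))$, and its coordinates lie in $K(p_0)$. ∎

### 5.4 Why does the discriminant see these fibres?

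It remains to show that $D_0(p_0)=0$. We use Zariski's theorem [17], which is the complex analytic result behind McCallum's lifting theorem [12].

> *Let $P(x,y)$ be monic in $y$. Suppose that its discriminant is not identically zero, and has constant order along a germ $S$ of complex submanifold at $a$. Then each root $c$ of $P(a,y)$ extends to a holomorphic function $\theta$ on $S$. For $x\in S$ near $a$, the only root of $P(x,y)$ near $c$ is $\theta(x)$, and $P$ has constant order along the graph of $\theta$.*

We also use the fact that if a product has constant order along $S$, then so has each factor. This holds because order is additive and upper semicontinuous.

**Lemma 5.6.** *Let $a\in\mathbb C^{n+1}$ satisfy $D_j(a)\ne0$. Then there is a germ $\Sigma$ at $a$, the graph of a holomorphic function of $x_0,\dots,x_j$, with the following properties for every $i>j$.*

*(i) If $D_i(a)=0$ and $x\in\Sigma$, then $x_i$ is the only root of $D_i(x_0,\dots,x_{i-1},\cdot)$ near $a_i$.*

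*(ii) If a holomorphic germ $g(x_0,\dots,x_i)$ vanishes at $a$, and all its zeros are zeros of $D_i$, then $g$ vanishes on $\Sigma$.*

*Proof.* We construct $\Sigma$ one coordinate at a time, so that every $D_i$ has constant order along it. This holds for $D_j$, with order zero. If it holds for $D_{i-1}$, then it holds for $\operatorname{disc}_{x_i}D_i$, which has the same irreducible factors. We take $x_i$ to be constant if $D_i(a)\ne0$, and apply Zariski's theorem otherwise. This gives (i).

For (ii), the germ $g$ divides a power of $D_i$. It therefore has constant positive order along $\Sigma$. ∎

*Proof of Theorem 5.1.* By Lemma 5.4, each $v_i$ extends to a holomorphic critical point $v_i(q)$ of $f(q,\cdot)$, for $q$ near $p$. Put $g_i(q)=f(q,v_i(q))$. Then
$$\partial_ug_i(q)=\partial_uf(q,v_i(q))\ne0 .$$

We first show that every zero $q$ of $g_i$ is a zero of $D_{s-1}$. If it were not, Lemma 5.6 would give a graph over a neighbourhood of $q$, passing through $(q,v_i(q))$, on which $f$ vanishes. Differentiating along this graph and using $\partial_vf=0$ would give $\partial_uf(q,v_i(q))=0$. This is false.

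Now suppose that $D_0(p_0)\ne0$. Apply Lemma 5.6 at $(p,v_1)$ with $j=0$, and project the result to a curve $q(x_0)$ through $p$. By (ii), every $g_i$ vanishes along this curve. We claim that every triple in $\mathcal C$ remains dependent along it.

Take such a triple, say $\{1,2,3\}$. The set $\Lambda$ is invariant under $\mathrm{GL}_3$ and $z$ is generic, so $\partial(g_1,g_2)/\partial(u_2,u_3)$ is non-zero at $p$. Solve $g_1=g_2=0$ for $u_2,u_3$, and substitute into $g_3$. This gives a germ $H(x_0,\dots,x_{s-3})$, where $x_{s-3}=u_1$. On the set $g_1=g_2=0$, the vectors $\partial_ug_1,\partial_ug_2,\partial_ug_3$ are dependent exactly where $\partial H/\partial u_1=0$. If $H$ is identically zero then the claim holds, so assume that it is not.

Every zero of $H$ is then a zero of $D_{s-3}$. Otherwise, Lemma 5.6 with $j=s-3$ would give a graph over a neighbourhood of that zero on which $g_1=g_2=g_3=0$. This would make $H$ vanish identically.

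By (i), it follows that the function
$$u_1\longmapsto H\big(q_0(x_0),\dots,q_{s-4}(x_0),u_1\big)$$
has only one zero near $p_{s-3}$, namely $q_{s-3}(x_0)$. At $x_0=p_0$ this zero is multiple. By Rouché's theorem it is multiple for all nearby $x_0$. This proves the claim.

The remaining conditions which define $X$ are open. Hence
$$\big(f,\ q(x_0),\ v_1(q(x_0)),\dots,v_r(q(x_0))\big)$$
is a curve in the fibre of $X$ over $f$. This contradicts Lemma 5.5.

So $D_0(p_0)=0$. Let $\Phi$ be the minimal polynomial of $p_0$ over $K$. It divides $D_0$, and by Lemma 5.5 we have $K[x_0]/(\Phi)\cong\mathbb Q(z)$. This is the function field of $X$, which is purely transcendental over $E$. We may take $n_0=4r^2+3s-1$. ∎

## 6. Future Work

### 6.1 Iterated resultants

For an arbitrary elimination tree with some $d_i<k-1$, we have the factorisation (3.1) and its degrees, but we have not proved the factors irreducible. The argument of Section 4.3 does not apply directly, because it needs a fresh polynomial at each step. Is every non-constant $\Phi_T$ irreducible in all degrees?

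It would also be useful to compute a chosen $\Phi_T$ without first forming $R_B$, as Busé and Mourrain do for $k=2$.

### 6.2 Iterated discriminants

Our construction uses many variables, even for $E=\mathbb Q(i)$. What is the smallest depth at which a generic factor without real components appears?

Finally, implementations cancel common factors before taking resultants. When this replaces a resultant that would otherwise be zero, the computation falls outside Theorem 3.1. We do not know whether such cancellation is enough to produce universality without any discriminants.
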